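# The Critical Sub-trajectory Length in Parallel Riccati Recursion for Time-Invariant Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laine and Tomlin parallelize the LQR problem by cutting the trajectory at link-points and solving an end-point constrained problem on each piece. We determine how short the pieces can be. Consider any problem with time-invariant dynamics and weights, $n$ states and $m$ inputs, whose optimal closed-loop poles satisfy $|a-1|\le\tan(\varphi/2)|a+1|$ with $\varphi<\pi/2$. Let $L_*=\pi n/(2m\varphi)$. Suppose that three or more equal pieces are shorter than $L_*$ by a fixed fraction, and that the terminal cost is at most a fixed multiple of the stationary cost-to-go. Then the system for the link-points has condition number exponential in $n/m$, in every choice of state coordinates. For some disturbance, returning to a link-point in so few steps also costs exponentially more than optimal regulation. We construct problems for which both quantities stay bounded when the pieces are longer than $L_*$ by a fixed fraction and $n/m$ is large. The constant $\pi/2$ is therefore asymptotically sharp.

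## I. INTRODUCTION

Trajectory optimizers spend much of their time on finite-horizon Linear Quadratic Regulator (LQR) problems, and there is a long line of work on dividing this computation among processors [2]–[6]. The method of Laine and Tomlin [1] is particularly direct. Each processor solves one sub-trajectory as an explicit function of its two end-points. Matching the Lagrange multipliers of neighboring pieces gives a block-tridiagonal system for these *link-points*. The method also returns feedback policies, which steer a disturbed state back to the next link-point.

The speedup is limited by the length of the longest piece, so one would like the pieces to be short. With $n$ states and $m$ inputs, about $n/m$ steps are generically enough to make the end-point constraints feasible. This count suggests that halving the time step allows twice as many processors to be used.

We show that for time-invariant problems with many states per input, the relevant length is instead

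$$
L_*=\frac{\pi n}{2m\varphi},
$$

where $\varphi$ is the bandwidth of the optimal closed loop in radians per step. Below this length, two quantities are exponentially large in $n/m$. One is the worst-case cost of returning to a link-point. The other is the condition number of the link system, for three or more equal pieces and a terminal cost bounded relative to the stationary cost-to-go. This holds for every such problem, and no change of state coordinates removes it. We also give a version for arbitrary link times.

For a continuous-time problem sampled with a small step $dt$, we have $\varphi\approx\omega\,dt$, where $\omega$ is the largest modulus of a continuous-time closed-loop pole. The critical duration is then about $\pi n/(2m\omega)$ seconds, however small $dt$ is.

The proof has two ingredients. The first reduces both quantities to the growth of a controllability Gramian. The second bounds that growth using the zeros of a polynomial.

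Section II states and proves the lower bound. Section III constructs problems that attain it asymptotically, finds the critical length of an individual single-input problem with a fixed stability margin, and compares the results with earlier work.

## II. LIMITING THE PARALLELIZATION OF RICCATI RECURSION

The global problem is

$$
\begin{aligned}
\min\quad &\tfrac12 x_T^\top Q_Tx_T+\tfrac12\sum_{t=0}^{T-1}\mathrm{cost}(x_t,u_t)+\text{linear terms}\\
\text{s.t.}\quad &x_{t+1}=F_xx_t+F_uu_t+f_t,\qquad x_0=x_{init},
\end{aligned}\tag{1}
$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $k:=n/m\ge1$. The function $\mathrm{cost}$ is a positive semi-definite quadratic form whose input block $Q_{uu}$ is positive-definite, and $Q_T\succeq0$. The linear terms and offsets may vary with time. They do not affect any matrix studied here, so we set them and $x_{init}$ to zero.

We assume that $(F_x,F_u)$ is controllable and that the algebraic Riccati equation has a stabilizing solution $P\succeq0$. The latter is automatic if $\mathrm{cost}$ is positive-definite. Let $K$ be the stationary gain, and put

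$$
H=Q_{uu}+F_u^\top PF_u,\qquad A=F_x+F_uK,\qquad B=F_uH^{-1/2}.
$$

With $v_t=H^{1/2}(u_t-Kx_t)$, completing the square gives

$$
x_{t+1}=Ax_t+Bv_t,\qquad \mathrm{cost}(x_t,u_t)+x_{t+1}^\top Px_{t+1}-x_t^\top Px_t=|v_t|^2. \tag{2}
$$

The closed-loop poles $a_1,\dots,a_n$ are the eigenvalues of $A$, and lie in the open unit disc. We let $\varphi\in(0,\pi/2)$ be such that

$$
|a_i-1|\le\tan(\varphi/2)\,|a_i+1|\quad\text{for all } i. \tag{3}
$$

An equivalent condition is $(1+|a_i|^2)\cos\varphi\le2\operatorname{Re}a_i$. Such a $\varphi$ exists whenever the poles have positive real parts. Under the bilinear transform with step $dt$, condition (3) says that the continuous-time poles have modulus at most $(2/dt)\tan(\varphi/2)$.

For lower bounds on the link system, we also assume that $Q_T\preceq\beta P$ for some $\beta\ge1$. The common choices $Q_T=0$ and $Q_T=P$ both allow $\beta=1$.

### A. Link-Points and Their Price

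Choose times $0=\tau_0<\tau_1<\dots<\tau_J=T$, and let $L_j=\tau_j-\tau_{j-1}$. Call a length *feasible* if any two states can be joined in that many steps. A feasible length is at least $k$. We assume that $L_1,\dots,L_{J-1}$ are feasible, which is the assumption of linearly independent constraints in [1]. Pieces $2,\dots,J-1$ are called *interior*.

For $y=(y_1,\dots,y_{J-1})$, write the optimal value of (1) under the extra constraints $x_{\tau_j}=y_j$ as $\frac12y^\top\Lambda y$. The matrix $\Lambda$ is positive-definite. The multipliers of the end-point constraints are, up to sign, the gradients of the sub-problem values. Hence $\Lambda$ is, up to sign, the coefficient matrix of the link system in [1].

We measure its conditioning after the best possible scaling:

$$
\kappa_*=\inf_{D_1,D_2}\operatorname{cond}_2(D_1\Lambda D_2).
$$

Here $D_1$ and $D_2$ range over invertible block-diagonal matrices with $n\times n$ blocks. This allows a different change of coordinates at every link-point.

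Next, suppose a disturbance displaces the state by $e$ when $\ell$ steps remain before a link-point, with $\ell$ feasible. The policy of [1] removes the displacement within those steps at the least possible cost, which we write as $\frac12e^\top P_\ell e$. The stationary regulator pays $\frac12e^\top Pe$. The price of the constraint is

$$
\rho(\ell)=\inf\{\rho:\ P_\ell\preceq\rho P\}\in[1,\infty].
$$

**Theorem 1.** *Under the assumptions above, let $0<\varepsilon<1$ and $\varepsilon n\ge4m$. Put $E=\exp\big(\varepsilon^3n/(70m)\big)$.*

*(a) Every feasible $\ell\le(1-\varepsilon)L_*$ has $\rho(\ell)\ge E$.*

*(b) If an interior piece has $L_j\le\min\{(1-\varepsilon)L_*,\ \tau_{j-1}\}$, then $\kappa_*\ge E/\beta$. This includes the case of $J\ge3$ equal pieces of length at most $(1-\varepsilon)L_*$.*

*(c) For every choice of link times, $\kappa_*\ge E/\beta$ as soon as*

$$
J>\frac{T}{(1-\varepsilon)L_*}+\log_2\frac{\pi}{\varphi}+2 .
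$$

### B. Reducing to Gramians

Define the closed-loop Gramian

$$
W_t=\sum_{i=0}^{t-1}A^iBB^\top (A^i)^\top .
$$

It is invertible exactly when $t$ is feasible. For feasible $\ell\le t$, put

$$
\gamma(\ell,t)=\lambda_{\max}(W_\ell^{-1}W_t),\qquad \Delta_t=\log\det W_{t+1}-\log\det W_t\ge0 .
$$

The function $\gamma$ is nondecreasing in $t$. The largest eigenvalue is at least the geometric mean of the eigenvalues, so

$$
\log\gamma(\ell,t)\ge\frac1n\sum_{i=\ell}^{t-1}\Delta_i. \tag{4}
$$

**Lemma 1.** *For feasible $\ell$, we have $\rho(\ell)\ge\gamma(\ell,2\ell)$. For every interior piece, $\kappa_*\ge\gamma(L_j,\tau_j)/\beta$.*

*Proof.* Write $|z|_M^2=z^\top Mz$. The least value of $\sum|v_t|^2$ that takes $x$ to $y$ in $\ell$ steps is $|y-A^\ell x|^2_{W_\ell^{-1}}$. By (2), the least value of $\sum\mathrm{cost}$ for this transfer is

$$
x^\top Px-y^\top Py+|y-A^\ell x|^2_{W_\ell^{-1}}\ \ge 0 .
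$$

Setting $y=0$, and separately $x=0$, gives

$$
P_\ell=P+(A^\ell)^\top W_\ell^{-1}A^\ell,\qquad P\preceq W_\ell^{-1}. \tag{5}
$$

Let $\tau$ be feasible. Since $W_{\ell+\tau}=W_\ell+A^\ell W_\tau(A^\ell)^\top$, there is a vector $e$ with

$$
|e|^2_{W_\tau^{-1}}=1,\qquad |A^\ell e|^2_{W_\ell^{-1}}=\gamma(\ell,\ell+\tau)-1. \tag{6}
$$

By (5), $e^\top Pe\le1$ and $e^\top(P_\ell-P)e=\gamma(\ell,\ell+\tau)-1$. Taking $\tau=\ell$ proves the first claim.

For the second, let $\Lambda_0$ be the link matrix when $Q_T=P$. Summing (2) gives

$$
y^\top\Lambda_0y=\sum_{i=1}^{J-1}|y_i-A^{L_i}y_{i-1}|^2_{W_{L_i}^{-1}},\qquad y_0=0. \tag{7}
$$

The matrix $\Lambda$ differs from $\Lambda_0$ only in its last diagonal block. Also $\Lambda\preceq\beta\Lambda_0$, because $Q_T\preceq\beta P$ and the stage costs are nonnegative.

Take $e$ from (6) with $\ell=L_j$ and $\tau=\tau_{j-1}$, and write $\gamma=\gamma(L_j,\tau_j)$. Consider the trajectory that reaches $e$ at time $\tau_{j-1}$ with $\sum|v_t|^2=1$ and uses $v_t=0$ afterwards. Its vector $y$ of link-points has $y^\top\Lambda y\le\beta$.

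Let $S$ reverse the signs of $y_j,\dots,y_{J-1}$. This changes only term $j$ of (7), from $0$ to $4(\gamma-1)$. Therefore

$$
\lambda_{\max}(\Lambda^{-1}S\Lambda S)\ge\frac{(Sy)^\top\Lambda(Sy)}{y^\top\Lambda y}\ge1+\frac{4(\gamma-1)}{\beta}\ge\frac\gamma\beta. \tag{8}
$$

We finish with a sign-matrix argument of the kind used by Bauer [7]. If $M=D_1\Lambda D_2$, then $M^{-1}SMS$ is similar to $\Lambda^{-1}S\Lambda S$, since $S$ commutes with $D_1$ and $D_2$. Its spectral radius is at most $\|M^{-1}\|\,\|M\|$. ∎

### C. Growth of the Gramian Determinant

We now bound $\Delta_t$ from below using only the poles and the number of inputs. The notation $\langle\cdot\rangle$ denotes the mean over the unit circle $z=e^{i\theta}$.

**Lemma 2.** *Let $\psi(z)=\psi_0+\operatorname{Re}\sum_{j\ge1}\psi_jz^j$ be nonnegative on the closed unit disc, with $\sum_{j\ge1} j|\psi_j|\le1$. For every feasible $t$,*

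$$
\Delta_t\ \ge\ \sum_{i=1}^n\psi(a_i)-mt\,\psi_0-\frac m2\sum_{j\ge1}j^2|\psi_j|^2. \tag{9}
$$

*Proof.* We first express $\Delta_t$ through a matrix polynomial. Let $U(z)=\sum_{i=0}^tU_iz^i$, where

$$
U_t=I_m,\qquad U_i=-B^\top(A^i)^\top W_t^{-1}A^tB\quad(i<t).
$$

Then $\sum_{i=0}^tA^iBU_i=0$. The matrix determinant lemma and Parseval's identity give

$$
\Delta_t=\log\det\big(I+B^\top(A^t)^\top W_t^{-1}A^tB\big)=\log\det\langle U^*U\rangle. \tag{10}
$$

Next we locate $n$ zeros of $\det U$, by a standard coprimeness argument [8]. The matrix $zI-A$ is a left factor of $z^iI-A^i$. Hence $BU(z)=(zI-A)X(z)$ for a polynomial matrix $X$. Applying the same observation to

$$
I=\sum_{i<t}A^iB\,B^\top(A^i)^\top W_t^{-1}
$$

gives polynomial matrices $Y,Z$ with $(zI-A)Y+BZ=I$. Thus

$$
\begin{bmatrix}zI-A&B\\0&I\end{bmatrix}
\begin{bmatrix}Y&-X\\Z&U\end{bmatrix}
=\begin{bmatrix}I&0\\Z&U\end{bmatrix}.
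$$

It follows that $\det(zI-A)$ divides $\det U(z)$. So $\det U$ is a monic polynomial of degree $mt$ whose zeros include $a_1,\dots,a_n$, with multiplicity.

Now introduce the weight

$$
w(\theta)=1-\operatorname{Re}\sum_{j\ge1}j\psi_je^{ij\theta}.
$$

It is nonnegative and has mean one. Apply Jensen's inequality for the concave function $\log\det$ to $U^*U/w$, on the set where $w>0$ and with density $w$. Together with (10), this gives

$$
\Delta_t\ge\langle w\log|\det U|^2\rangle-m\langle w\log w\rangle. \tag{11}
$$

The last mean satisfies

$$
\langle w\log w\rangle\le\langle w(w-1)\rangle=\tfrac12\sum_{j\ge1}j^2|\psi_j|^2 .
$$

It remains to bound the first mean in (11). For $|\zeta|<1$, expanding the logarithm in a Fourier series gives

$$
\langle w\log|e^{i\theta}-\zeta|^2\rangle=\psi(\zeta)-\psi_0 .
$$

The identity extends to $|\zeta|=1$ by continuity. If $|\zeta|>1$, then $|e^{i\theta}-\zeta|\ge|e^{i\theta}-1/\bar\zeta|$. Since $\psi\ge0$, every zero of $\det U$ therefore contributes at least $-\psi_0$, and the zero $a_i$ contributes $\psi(a_i)-\psi_0$. Summing over the $mt$ zeros proves (9). ∎

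To use (9), we want a function $\psi$ that is large on the region (3) and small at the origin. We take a smoothed harmonic measure of an arc.

**Lemma 3.** *Let $0<\delta\le\frac12$ and $\delta k\ge2$. Every feasible $t\le(1-\delta)L_*$ satisfies*

$$
\Delta_t\ge\frac{\delta^2kn}{7t}.
$$

*Proof.* Put $\alpha=(1-\delta)\pi k/(2t)$. Since $k\le t\le(1-\delta)L_*$, we have $\varphi\le\alpha<\pi/2$. Thus (3) holds with $\alpha$ in place of $\varphi$.

The harmonic measure of the arc $|\theta|\le\alpha$ is

$$
\Omega(z)=\frac\alpha\pi+\frac2\pi\operatorname{Re}\sum_{j\ge1}\frac{\sin j\alpha}{j}z^j
=\frac1\pi\arg\frac{e^{i\alpha}-z}{1-ze^{i\alpha}}\in(0,1),\qquad |z|<1 .
$$

Multiplying by the conjugate of the denominator shows that

$$
\cot\pi\Omega(z)=\frac{(1+|z|^2)\cos\alpha-2\operatorname{Re}z}{(1-|z|^2)\sin\alpha}. \tag{12}
$$

Let $h=\pi\delta\alpha/4<1$ and $r=1-h$. At $z=ra_i$, condition (3) bounds the numerator in (12) by

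$$
h(1-r|a_i|^2)\cos\alpha\le h(1-r^2|a_i|^2)\cos\alpha .
$$

Hence $\cot\pi\Omega(ra_i)\le h\cot\alpha\le h/\alpha$, and

$$
\Omega(ra_i)\ge\frac12-\frac{h}{\pi\alpha}=\frac12-\frac\delta4 .
$$

Take $\psi(z)=\frac{\pi h}{2}\Omega(rz)$. Then $j|\psi_j|\le hr^j$, so $\sum j|\psi_j|\le1$ and $\sum j^2|\psi_j|^2\le h/2$. Using $mt\alpha/\pi=(1-\delta)n/2$ in (9), we obtain

$$
\Delta_t\ge\frac{\pi h}{2}\cdot\frac{\delta n}{4}-\frac{mh}{4}\ge\frac{(\pi-1)h\delta n}{8}.
$$

The second inequality uses $2m\le\delta n$. Finally, $h\ge\pi^2\delta k/(16t)$ and $\pi^2(\pi-1)/128>1/7$. ∎

### D. Combining the Ingredients

*Proof of Theorem 1.* Let $\ell\le(1-\varepsilon)L_*$ be feasible. The integers

$$
t=\ell,\dots,\ell+\lceil\varepsilon\ell/2\rceil-1
$$

are less than $2\ell$ and at most $(1-\varepsilon/2)L_*$. Their reciprocals sum to at least $\log(1+\varepsilon/2)\ge2\varepsilon/5$. Lemma 3 with $\delta=\varepsilon/2$, together with (4), gives

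$$
\log\gamma(\ell,2\ell)\ge\frac{\varepsilon^2k}{28}\cdot\frac{2\varepsilon}{5}=\log E .
$$

Lemma 1 now proves (a). It also proves (b), because $\tau_j\ge2L_j$ there.

For (c), suppose that no interior piece satisfies the hypothesis of (b). At most $T/((1-\varepsilon)L_*)$ pieces are longer than $(1-\varepsilon)L_*$. Every other interior piece has $L_j>\tau_{j-1}$, and hence

$$
2\tau_{j-1}<\tau_j<2L_*=\pi k/\varphi .
$$

Since $\tau_1\ge k$, there are at most $\log_2(\pi/\varphi)$ such pieces. Adding the first and last pieces contradicts the assumed size of $J$. ∎

Parts (b) and (c) extend to time-varying weights. If all stage and terminal quadratic costs lie between $c_1$ and $c_2$ times those of (1), the quotient in (8) changes by a factor of at most $c_2/c_1$. The bound then becomes $c_1E/(c_2\beta)$.

## III. EVALUATION

We now ask how close Theorem 1 is to the truth. The answer involves the quantities

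$$
p(a,\theta)=\frac{1-|a|^2}{|e^{i\theta}-a|^2},\qquad D=\max_\theta\sum_{i=1}^np(a_i,\theta).
$$

The number $D$ is the peak group delay of the all-pass filter with poles $a_i$. Each $p(a_i,\cdot)$ has mean one, so $D\ge n$.

### A. A Sufficient Length

The first part of the next lemma is a simple form of the Bernstein inequality for rational functions; compare [9]. We include the proof.

**Lemma 4.** *(i) For every $\ell\ge1$, we have $A^\ell W_\infty(A^\ell)^\top\preceq(D/\ell)\,W_\infty$.*

*(ii) Let $Q_T=P$ and $0<\varepsilon\le1$. If $A^{L_j}W_\infty(A^{L_j})^\top\preceq W_\infty/(1+\varepsilon)$ for all $j<J$, then $\kappa_*\le36/\varepsilon^2$.*

*Proof.* (i) Fix $\xi\in\mathbb R^n$ and a column $b$ of $B$, and let $g_t=\xi^\top A^tb$. Then

$$
g(z)=\sum_{t\ge0}g_tz^t=\frac{q(z)}{\prod_i(1-a_iz)}
$$

for a real polynomial $q$ of degree less than $n$. Let $\Theta(z)=\prod_i(z-\bar a_i)/(1-a_iz)$. On the unit circle,

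$$
\Theta\bar g=\frac{z^nq(1/z)}{\prod_i(1-a_iz)},
$$

and the right side is analytic in the closed disc.

For a smooth function $f$ on the circle, put

$$
\mathcal T(f)=\langle\operatorname{Im}(\bar f\,\partial_\theta f)\rangle=\sum_tt\,|\hat f_t|^2 .
$$

This is nonnegative when $f$ is analytic in the disc. We have $|\Theta|=1$ on the circle, and $\partial_\theta\arg\Theta=\sum_ip(a_i,\theta)$ because the poles are closed under conjugation. Therefore

$$
0\le\mathcal T(\Theta\bar g)=\Big\langle|g|^2\sum_ip(a_i,\theta)\Big\rangle-\mathcal T(g).
$$

Thus $\sum tg_t^2\le D\sum g_t^2$, which implies $\sum_{t\ge\ell}g_t^2\le(D/\ell)\sum g_t^2$. Summing over the columns of $B$ proves (i).

(ii) Choose coordinates in which $W_\infty=I$, and let $\mu=(1+\varepsilon)^{-1/2}$. Then $\|A^{L_j}\|\le\mu$ and $W_{L_j}\succeq(1-\mu^2)I$. Equation (7) gives $\|\Lambda\|\le(1+\mu)/(1-\mu)$.

By (7), $\Lambda^{-1}$ is the covariance of the link-points when $v_t$ is unit white noise. For $i\ge j$, its $(i,j)$ block is $A^{\tau_i-\tau_j}W_{\tau_j}$, which has norm at most $\mu^{i-j}$. Hence $\|\Lambda^{-1}\|\le(1+\mu)/(1-\mu)$ as well. Finally,

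$$
\frac{1+\mu}{1-\mu}=\frac{(1+\sqrt{1+\varepsilon})^2}{\varepsilon}\le\frac6\varepsilon. \qquad ∎
$$

### B. Problems that Attain the Bound

**Theorem 2.** *Let $n\ge m$ and $0<\varphi<\pi/2$. Put $N=\lceil n/m\rceil$ and*

$$
L_+=\frac{\pi}{2\varphi}\big(N+2\sqrt N\big).
$$

*There is a problem (1) satisfying (3), with $Q_T=P$, such that for every $0<\varepsilon\le1$ and every horizon:*

- *$\rho(\ell)\le1+2/\varepsilon$ for all $\ell\ge(1+\varepsilon)L_+$;*
- *$\kappa_*\le36/\varepsilon^2$ whenever $L_1,\dots,L_{J-1}\ge(1+\varepsilon)L_+$.*

We have $L_+/L_*=1+O(\sqrt{m/n})$, uniformly in $\varphi$. The constant $\pi/2$ in Theorem 1 therefore cannot be increased.

*Proof.* We first build a single-input block with $N$ states. Its poles lie on the boundary of the region (3) and are equally spaced in argument. For $|\alpha|<\varphi$, let $a(\alpha)=re^{i\alpha}$, where $r\in(0,1)$ solves

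$$
\frac{2r}{1+r^2}=\frac{\cos\varphi}{\cos\alpha}.
$$

Take the poles $a(\alpha_i)$ with $\alpha_i=-\varphi+(2i-1)\varphi/N$, for $i=1,\dots,N$. They are closed under conjugation, so a real controllable companion pair has these poles. We claim that their peak group delay is at most $L_+$.

Fix $\theta$, and write

$$
c=\cos\varphi,\quad s=\sin\varphi,\quad y=c\tan\alpha,\quad g=1-c\cos\theta,\quad d=\sin\theta .
$$

Since $2a(\alpha)/(1+r^2)=c+iy$, we have

$$
p(a(\alpha),\theta)=\frac{\sqrt{s^2-y^2}}{g-yd},\qquad \mathrm d\alpha=\frac{c\,\mathrm dy}{c^2+y^2},\qquad |y|<s. \tag{13}
$$

To integrate this, use the partial fraction expansion

$$
\frac{g^2+c^2d^2}{(g-yd)(c^2+y^2)}=\frac{d^2}{g-yd}+\frac{g+yd}{c^2+y^2}
$$

and the integrals

$$
\int_{-s}^s\frac{d^2\sqrt{s^2-y^2}}{g-yd}\,\mathrm dy=\pi\Big(g-\sqrt{g^2-s^2d^2}\Big),\qquad
\int_{-s}^s\frac{\sqrt{s^2-y^2}}{c^2+y^2}\,\mathrm dy=\frac{\pi(1-c)}{c}.
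$$

Here $g^2-s^2d^2=(\cos\theta-c)^2$ and $g^2+c^2d^2=g-c(\cos\theta-c)$. It follows that

$$
\int_{-\varphi}^{\varphi}p(a(\alpha),\theta)\,\mathrm d\alpha=\pi\,\frac{g-c\,|\cos\theta-c|}{g-c\,(\cos\theta-c)}\le\pi. \tag{14}
$$

The kernel in (13) is a concave function of $y$ divided by a positive affine one. It is therefore unimodal in $y$, and so in $\alpha$. Between two consecutive sample points it is at least the smaller of the two sampled values. These smaller values account for all samples except one largest sample. Thus (14) gives

$$
\sum_ip(a(\alpha_i),\theta)\le\frac{\pi N}{2\varphi}+\max_ip(a(\alpha_i),\theta).
$$

At every sample point,

$$
s^2-y^2=\frac{\sin(\varphi-|\alpha|)\sin(\varphi+|\alpha|)}{\cos^2\alpha}\ge\sin\frac\varphi N\,\sin\varphi\ge\frac{4\varphi^2}{\pi^2N}.
$$

Consequently each sample satisfies

$$
p\le\frac{1+r}{1-r}\le\frac{2(1+r^2)}{1-r^2}=\frac{2}{\sqrt{s^2-y^2}}\le\frac{\pi\sqrt N}{\varphi}.
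$$

This proves the claim.

Now let $(A,B)$ be the direct sum of $m$ such blocks, with sizes $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$ adding up to $n$. Choose coordinates in each block so that $W_\infty=I$. Then $AA^\top+BB^\top=I$. Applying Lemma 4(i) to each block gives $\|A^\ell\|^2\le L_+/\ell$. In particular, every $\ell>L_+$ is feasible.

Define the problem by

$$
F_x=A,\qquad F_u=B,\qquad Q_T=\tfrac12I,\qquad
\mathrm{cost}(x,u)=|u|^2+\tfrac12|x|^2-\tfrac12|Ax+Bu|^2 .
$$

The matrix $[A\ \ B]$ has norm one, so $\mathrm{cost}(x,u)\ge\frac12|u|^2$ and the convexity assumptions hold. Identity (2) holds with $P=\frac12I$, $K=0$ and $H=I$. The optimal closed-loop poles are thus the ones we chose.

Lemma 4(ii) gives the bound on $\kappa_*$. Equation (5), with $W_\ell=I-A^\ell(A^\ell)^\top$, gives

$$
\rho(\ell)=1+\frac{2\|A^\ell\|^2}{1-\|A^\ell\|^2}\le1+\frac2\varepsilon. \qquad ∎
$$

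### C. Individual Problems

Theorem 2 describes the most favorable problem of a given bandwidth. A particular problem may need much longer pieces. For one input and a fixed stability margin, its critical length is asymptotically $D$. Condition (3) is not needed for this statement.

**Theorem 3.** *Let $m=1$, $Q_T=P$, $0<\varepsilon<1$ and $\sigma=1-\max_i|a_i|$.*

*(a) If $L_1,\dots,L_{J-1}\ge(1+\varepsilon)D$, then $\kappa_*\le36/\varepsilon^2$.*

*(b) If $\varepsilon^2\sigma D\ge16$ and an interior piece has $L_j\le(1-\varepsilon)D$ and $\tau_j\ge D$, then*

$$
\kappa_*\ge\exp\frac{\varepsilon^4\sigma^2D^2}{2048\,n}\ge\exp\frac{\varepsilon^4\sigma^2n}{2048}.
$$

*Proof.* Part (a) is Lemma 4. For (b), let $0<h<1$ and $r=1-h$, and take $\psi(z)=\frac{h^2}{2}p(rz,\theta)$. Then $\psi_0=h^2/2$ and $|\psi_j|=h^2r^j$. Hence

$$
\sum j|\psi_j|=r,\qquad \sum j^2|\psi_j|^2=\frac{hr^2(1+r^2)}{(1+r)^3}\le\frac h4 .
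$$

Lemma 2 gives, for any number of inputs,

$$
\Delta_t\ge\frac{h^2}{2}\Big(\sum_ip(ra_i,\theta)-mt\Big)-\frac{mh}{8}. \tag{15}
$$

Choose $\theta$ attaining $D$, and set $h=\varepsilon\sigma/8$. Since $|e^{i\theta}-a_i|\ge\sigma$,

$$
p(ra_i,\theta)\ge\frac{p(a_i,\theta)}{(1+h/\sigma)^2}\ge\Big(1-\frac\varepsilon4\Big)p(a_i,\theta).
$$

For $L_j\le t\le(1-\varepsilon/2)D$, inequality (15) with $m=1$ now gives

$$
\Delta_t\ge\frac h8\Big(\frac{\varepsilon^2\sigma D}{8}-1\Big)\ge\frac{\varepsilon^3\sigma^2D}{1024}.
$$

There are at least $\varepsilon D/2$ such integers $t$, and all are less than $\tau_j$. Apply (4) and Lemma 1. ∎

### D. Parallel vs. Serial Solution

The ill-conditioning need not be present in the global problem. Take $m=1$. Let $F_x$ be diagonal with distinct entries in $[\frac13,\frac12]$, and let $F_u$ have nonzero entries and norm $\frac12$. Set

$$
Q_T=I,\qquad \mathrm{cost}(x,u)=|x|^2+|u|^2-|F_xx+F_uu|^2 .
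$$

The serial recursion returns $P=I$ at every step. The cost Hessian has eigenvalues in $[\frac12,1]$, and the constraint Jacobian has singular values in $[\frac12,2]$. The condition number of the global KKT matrix is therefore bounded independently of $n$ and $T$. However, (3) holds with $\varphi=2\arctan\frac12$, so $L_*>1.69\,n$. For even $n$, three or more pieces of length $3n/2$ give $\kappa_*\ge e^{cn}$ for an absolute constant $c>0$ and all large $n$.

The constants in the exponents above are small, and Theorem 1 says nothing when $n/m\le4$. For very short pieces, (15) gives a bound that holds for every $n\ge m$. Take $\theta=0$, and put

$$
\eta=\frac{h}{2-h},\qquad \zeta_i=\frac{1-a_i}{1+a_i}.
$$

Then $\operatorname{Re}\zeta_i>0$, and $|\zeta_i|\le\tan(\varphi/2)$ by (3). Hence

$$
p(ra_i,0)=\operatorname{Re}\frac{1+\eta\zeta_i}{\eta+\zeta_i}\ge\frac1\eta-\frac{\tan(\varphi/2)}{\eta^2}.
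$$

Choosing $h=(k-\frac18)/(t+k)$ in (15) yields

$$
\frac{\Delta_t}{n}\ge\frac{k/2-1/8}{t+k}-2\tan\frac\varphi2 .
$$

By (4) and Lemma 1, every interior piece and every integer $t\in[L_j,\tau_j]$ satisfy

$$
\kappa_*\ge\frac1\beta\Big(\frac{t+k}{L_j+k}\Big)^{k/2-1/8}e^{-2(t-L_j)\tan(\varphi/2)} .
$$

### E. Other Bounds and Methods

The cost of fast control is a classical subject. Seidman [10] finds its rate of blow-up for a fixed plant as the allowed time tends to zero. Pasqualetti, Zampieri and Bullo [11] and Olshevsky [12] give conditions under which the smallest eigenvalue of a Gramian is exponentially small in the number of states per input. Those bounds refer to given coordinates, and any one Gramian can be made the identity by changing coordinates. Theorem 1 compares two Gramians, needs no assumption on eigenvectors, and locates the length at which the blow-up can end.

The closest sharp thresholds known to us concern undamped exponentials, in the work of Ingham [13], Landau [14] and Moitra [15]. For $n$ frequencies in $[-\varphi,\varphi]$, these correspond to the Nyquist length $\pi n/\varphi$. Our results allow arbitrary damping and several inputs, and for one input the critical length is half the Nyquist length. The factor comes from (12): the arc $|\theta|\le\varphi$ has harmonic measure at least one half from every point of the region (3).

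The idea behind Lemma 2 is that a monic polynomial with unevenly distributed zeros must be large on the unit circle. It is due to Erdős and Turán [16], and its treatment by harmonic functions goes back to Ganelius [17]. Here it is combined with the identity (10) and the matrix inequality (11).

The bound on $\kappa_*$ applies to any method that eliminates all unknowns except the link-points. Other parallel solvers [2]–[6] organize the reduced problem differently, and the bound does not apply to reduced systems that retain multipliers or inputs. The smoothing pass of [1] moves the end-point constraint one piece further away. Theorem 1(a) then applies to the value matrices it computes, with $\ell$ the distance to that constraint. We have not bounded the realized cost of the smoothed policy.

## IV. CONCLUSION

For time-invariant problems with many states per input, end-point constrained parallelization of Riccati recursion has a critical sub-trajectory length of $\pi n/(2m\varphi)$ steps. Under the assumptions of Theorem 1, pieces shorter than this by a fixed fraction make the link system exponentially ill-conditioned and the return to a link-point exponentially expensive. Slightly longer pieces avoid both effects on an explicit family of problems. For a sampled plant this length corresponds to a fixed duration, so refining the time step does not increase the number of equal pieces that avoid these effects. We make no claim for time-varying dynamics.
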